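\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADT}{AD$^3$}

\begin{document}

\title{\bf Self-Scaling Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present SSDD, a dual decomposition algorithm for the linear programming relaxation of MAP inference. It improves the convergence bound of the \ADT{} algorithm of Martins, Figueiredo, Aguiar, Smith, and Xing. On a factor graph with edge set $\E$, their bound is of order $\sqrt{|\E|}\,\|\lambda^*\|_2/\epsilon$ at best, where $\lambda^*$ is a dual solution. Up to logarithmic factors, ours is $\sum_{e\in\E}\|\lambda^*_e\|_\infty/\epsilon$. We also prove a primal bound that does not involve $\lambda^*$ and that allows arbitrary hard constraints. For non-negative log-potentials, SSDD returns feasible primal and dual solutions with relative gap $\epsilon$ in $O(\omega\log d\,\log|\E|/\epsilon)$ iterations, whatever the arity of the factors. Here $d$ bounds the number of labels, and every variable has at most $\omega$ labels or at most $\omega$ neighboring factors. This is optimal up to the logarithms: any protocol in which the factors send messages of polynomial length needs $\Omega(\omega/\epsilon)$ rounds.
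\end{abstract}

\section{Introduction}

The most probable (MAP) configuration of a graphical model is often sought through a linear programming relaxation, called LP-MAP. Dual decomposition \citep{Komodakis2007} solves this relaxation by assigning a worker to each factor and letting a controller reconcile their answers. Since the controller never inspects a factor, the approach applies to factors with many variables and exponentially many configurations. Its natural measure of cost is the number of exchanges between workers and controller.

\citet{Martins2012} introduced \ADT{}, which carries out this scheme with the alternating directions method of multipliers (ADMM). Their main theorem is that the dual error after $T$ iterations is at most $C_0/T$. The constant $C_0$ grows polynomially with the size of the graph and with the norm of a dual solution. They left primal bounds and non-quadratic penalties as open directions. Later work has supplied primal bounds and non-Euclidean methods (Section~\ref{sec:related}). For general factors, however, the $O(1/\epsilon)$ bounds that we know of remain polynomial in the arity, in the size of the graph, or in a condition number.

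We show that this dependence can be made logarithmic. Our algorithm, \emph{self-scaling dual decomposition} (SSDD), keeps the architecture of \ADT{}, with one convex subproblem per factor per iteration. The difference is that each edge of the factor graph has its own penalty, which grows exponentially with the disagreement accumulated on that edge. The design draws on coin betting \citep{Orabona2016} and on the local geometry used by \citet{Sherman2017}.

We make the following contributions.
\begin{itemize}
\item We prove a dual rate $C/T$, where $C$ is never more than $O(\log d)$ times $C_0$ and can be smaller than the optimally tuned $C_0$ by a factor of nearly $\sqrt{|\E|}$ (Proposition~\ref{prop:rate}).
\item We prove a primal rate that is free of $\lambda^*$. The score is nearly optimal, and \emph{every} agreement constraint is met to within $1/T$, up to logarithms, even with hard constraints (Proposition~\ref{prop:rate}).
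\item For non-negative log-potentials, we obtain feasible solutions with relative duality gap $\epsilon$ in $O(\omega\log d\log|\E|/\epsilon)$ iterations (Proposition~\ref{prop:relative}). For binary variables this is $O(\log|\E|/\epsilon)$, whereas \ADT{} with any fixed penalty can need $\Omega(\sqrt{|\E|})$ iterations at constant $\epsilon$.
\item We show that $\Omega(\omega/\epsilon)$ rounds are necessary for every protocol with messages of polynomial length, even a randomized one with unlimited local computation (Proposition~\ref{prop:lower}).
\end{itemize}
These results concern the number of iterations. The absolute constant in the upper bounds is large, and we report no experiments.

Section~\ref{sec:background} fixes notation and recalls the \ADT{} bound. Section~\ref{sec:ssdd} describes SSDD and its convergence. Sections~\ref{sec:relative} and~\ref{sec:lower} give the upper and lower bounds for relative error. We compare with other work in Section~\ref{sec:related} and close in Section~\ref{sec:conclusions}. The two longer proofs are in the appendices.

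\section{Background}\label{sec:background}

\subsection{Factor Graphs and LP-MAP Inference}

Let $(\V,\F,\E)$ be a factor graph without isolated nodes, with variables $i\in\V$, factors $\alpha\in\F$, and edges $e=(i,\alpha)\in\E$. We use the subscripts $e$ and $i\alpha$ interchangeably, and write $\N(\cdot)$ for neighborhoods. The \emph{arity} of $\alpha$ is $|\N(\alpha)|$. Variable $i$ has a label set $\Y_i$ of size $d_i\ge2$, and $\Delta_i$ is the probability simplex on $\Y_i$. We put
\[
d:=\max_i d_i,\qquad \omega:=\max_i\,\min\{d_i,|\N(i)|\}.
\]
Thus $\omega\le2$ if all variables are binary, and also if the model is split into only two components.

Factor $\alpha$ has log-potentials $\theta_\alpha(y_\alpha)\in\mathbb R\cup\{-\infty\}$, into which the unary log-potentials have been absorbed. Let $\mathcal Q_\alpha$ be the set of distributions on the configurations $y_\alpha$ with finite score. For $q_\alpha\in\mathcal Q_\alpha$, let $\M_{i\alpha}q_\alpha\in\Delta_i$ be the marginal of variable $i$. The LP-MAP problem, which we assume to be feasible, is
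\begin{equation}\label{eq:primal}
\boxed{\;\text{maximize }\ F(q):=\sum_{\alpha}\theta_\alpha^\top q_\alpha\quad\text{subject to }\ q_\alpha\in\mathcal Q_\alpha,\ \ \M_{i\alpha}q_\alpha=p_i\ \ \forall(i,\alpha)\in\E.\;}
\end{equation}
With $\Lambda:=\{\lambda\mid\sum_{\alpha\in\N(i)}\lambda_{i\alpha}=0\ \forall i\}$, its dual is
\begin{equation}\label{eq:dual}
\boxed{\;\text{minimize }\ g(\lambda):=\sum_\alpha\max_{y_\alpha}\Big(\theta_\alpha(y_\alpha)+\sum_{i\in\N(\alpha)}\lambda_{i\alpha}(y_i)\Big)\quad\text{subject to }\ \lambda\in\Lambda.\;}
\end{equation}
We write $\OPT$ for the common optimal value and $\lambda^*$ for any dual solution. Since $\lambda^*\in\Lambda$, all $q_\alpha\in\mathcal Q_\alpha$ and $p_i\in\Delta_i$, consistent or not, satisfy $F(q)+\sum_e\lambda_e^{*\top}(\M_eq_\alpha-p_i)\le g(\lambda^*)$. Hence
\begin{equation}\label{eq:sensitivity}
F(q)\le\OPT+\sum_{e\in\E}\|\lambda^*_e\|_\infty\,\|\M_eq_\alpha-p_i\|_1 .
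\end{equation}

\subsection{\ADT{} and Its Convergence Rate}

\ADT{} starts from uniform $p_i$ and $\lambda=0$, and uses one penalty constant $\eta>0$. In each iteration, worker $\alpha$ maximizes
\[
\theta_\alpha^\top q_\alpha+\sum_{i\in\N(\alpha)}\Big(\lambda_{i\alpha}^\top\M_{i\alpha}q_\alpha-\frac\eta2\|\M_{i\alpha}q_\alpha-p_i\|_2^2\Big)
\]
over $\mathcal Q_\alpha$. The controller then sets $p_i$ to the mean of the marginals it receives, and subtracts $\eta(\M_eq_\alpha-p_i)$ from $\lambda_e$. \citet{Martins2012} prove that the average of the first $T$ multiplier vectors has dual error at most $C_0/T$, where
\begin{equation}\label{eq:C0}
C_0=\frac{5\eta}2\sum_i|\N(i)|\,(1-d_i^{-1})+\frac5{2\eta}\|\lambda^*\|_2^2 .
\end{equation}
The minimum of $C_0$ over $\eta$ is $\Theta(\sqrt{|\E|}\,\|\lambda^*\|_2)$.

\section{Self-Scaling Dual Decomposition (SSDD)}\label{sec:ssdd}

\subsection{Two Limitations of a Fixed Penalty}\label{sec:weak}

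\begin{enumerate}
\item \emph{One penalty cannot suit all edges.} Take binary variables $y_0,\dots,y_k$ and two factors, with scores $y_0+\frac1k\sum_{j\ge1}y_j$ and $1-y_0+\frac1k\sum_{j\ge1}y_j$. Then $\OPT=3$. In \ADT{}, each multiplier of variable $0$ moves by at most $\eta/2$ per iteration, so $g(\lambda)\ge4-\eta T$ during the first $T$ iterations. For $j\ge1$, the workers always agree, the multipliers stay zero, and $p_j(1)$ grows by at most $1/(2k\eta)$ per iteration. Any feasible point with these marginals thus scores at most $2+T/(k\eta)$. If $T\le\sqrt k/2$, then $\eta T$ or $T/(k\eta)$ is at most $1/2$. So the duality gap is at least $1/2$ for every $\eta$, both for the iterates and for their averages.
\item \emph{With hard constraints, $\lambda^*$ can be exponentially large.} Take hard factors imposing $y_0=0$, $y_j'=y_j$, and $y_{j+1}=y_j\vee y_j'$ for $0\le j<n$, and let the score be $y_n$. Then $\OPT=0$. The marginals $p_j(1)=p'_j(1)=2^{j-n}$ achieve score $1$ while violating a single agreement constraint by $2^{1-n}$ in $\ell_1$ norm. By \eqref{eq:sensitivity}, $\|\lambda^*\|_\infty\ge2^{n-1}$. Bounds proportional to a norm of $\lambda^*$ say nothing here for exponentially many iterations.
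\end{enumerate}

\subsection{Derivation of SSDD}

Throughout, we use the constants
\[
\ell:=\log_2d\ge1,\qquad\kappa:=10^{-5}/\ell .
\]
At the start of iteration $t$, variable $i$ holds a distribution $p_i^t$ and a vector $\pi_i^t$ of accumulated prices. Edge $e=(i,\alpha)$ holds a penalty $\eta_e^t>0$ and a vector $s_e^t$ of accumulated residuals. From these we form, for each label $y\in\Y_i$,
\begin{equation}\label{eq:direction}
w_i^t(y):=p_i^t(y)+\frac2{d_i},\qquad
\big(u_e^t(y),z_e^t(y)\big):=\frac{\big(s_e^t(y),\,w_i^t(y)\big)}{\sqrt{s_e^t(y)^2+w_i^t(y)^2}},\qquad b_e^t:=u_e^t+z_e^t .
\end{equation}
The role of the \ADT{} multiplier is played by $-\eta_e^tu_e^t$. The bounded vector $u_e^t$ gives its direction, and the penalty gives its scale.

\paragraph{Broadcast step.}
Let $h$ be the Huber function: $h(x)=x^2/2$ for $|x|\le1$, and $h(x)=|x|-1/2$ otherwise. Writing $\delta_{i\alpha}=\M_{i\alpha}q_\alpha-p_i^t$, worker $\alpha$ finds a solution $q_\alpha^t$ of
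\begin{equation}\label{eq:worker}
\boxed{\;\max_{q_\alpha\in\mathcal Q_\alpha}\ \theta_\alpha^\top q_\alpha-\sum_{i\in\N(\alpha)}\eta_{i\alpha}^t\Big((u_{i\alpha}^t)^\top\delta_{i\alpha}+6\sum_{y}w_i^t(y)\,h\Big(\frac{\delta_{i\alpha}(y)}{w_i^t(y)}\Big)\Big).\;}
\end{equation}
For binary variables $w_i^t\ge1$, so only the quadratic part of $h$ is used. In that case \eqref{eq:worker} is the quadratic program of \ADT{} with one penalty constant per edge. The residual and the \emph{price} (the gradient of the penalty) at the solution are
\begin{equation}\label{eq:price}
\delta_e^t:=\M_eq_\alpha^t-p_i^t,\qquad \mu_e^t:=\eta_e^t(u_e^t+6c_e^t),\quad\text{where }\ c_e^t(y):=h'\big(\delta_e^t(y)/w_i^t(y)\big).
\end{equation}

\paragraph{Gather step.}
The controller regularizes with the square of a shifted negative entropy:
\[
\psi_i(p):=\frac\ell2\Big(1+\frac{H_i(p)}\ell\Big)^2,\qquad H_i(p):=\sum_y\Big(p(y)+\frac2{d_i}\Big)\ln\Big(1+\frac{d_i\,p(y)}2\Big).
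\]
It sets $\pi_i^{t+1}:=\pi_i^t+\sum_{\alpha\in\N(i)}\mu_{i\alpha}^t$ and solves a strictly concave problem for each variable:
\begin{equation}\label{eq:gather}
p_i^{t+1}:=\arg\max_{p\in\Delta_i}\ (\pi_i^{t+1})^\top p+\sum_{\alpha\in\N(i)}\eta_{i\alpha}^t\Big((b_{i\alpha}^t)^\top p-50\,\psi_i(p)\Big).
\end{equation}

\paragraph{Penalty update.}
We treat $\eta_e^t$ as the wealth of a gambler who bets on the disagreement along $e$:
\begin{equation}\label{eq:penalty}
\eta_e^{t+1}:=\eta_e^t+\kappa\Big[(\mu_e^t)^\top(\M_eq_\alpha^t-p_i^{t+1})+\eta_e^{t-1}\big(b_e^{t-1}-50\nabla\psi_i(p_i^t)\big)^\top(p_i^{t+1}-p_i^t)\Big].
\end{equation}
The first term in brackets is the payoff of the bet. The second charges the edge for its share of the regularizer in \eqref{eq:gather}. This charge is what lets the penalties keep changing without harming convergence. Algorithm~\ref{alg:ssdd} collects the steps.

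\begin{algorithm}[t]
\caption{Self-Scaling Dual Decomposition (SSDD)}\label{alg:ssdd}
\begin{algorithmic}[1]
\STATE {\bf input:} factor graph, log-potentials $\theta$, initial penalty $\eta>0$, number of iterations $T$
\STATE set $p_i^1$ uniform, $\pi_i^1:=0$, $s_e^1:=0$, $b_e^0:=\mathbf 1$, and $\eta_e^0:=\eta_e^1:=\eta$, for all $i$ and $e$
\FOR{$t=1$ {\bf to} $T$}
\STATE compute $w_i^t$, $u_e^t$, $b_e^t$ by \eqref{eq:direction}
\STATE for each factor $\alpha$, solve \eqref{eq:worker} and compute $\delta^t_{i\alpha}$, $\mu^t_{i\alpha}$ by \eqref{eq:price}
\STATE for each variable $i$, set $\pi_i^{t+1}:=\pi_i^t+\sum_\alpha\mu_{i\alpha}^t$ and compute $p_i^{t+1}$ by \eqref{eq:gather}
\STATE for each edge $e$, set $s_e^{t+1}:=s_e^t+\delta_e^t$ and compute $\eta_e^{t+1}$ by \eqref{eq:penalty}
\ENDFOR
\STATE let $\bar p,\bar q,\bar\mu$ be the averages of $p^t,q^t,\mu^t$ over $t=1,\dots,T$
\STATE {\bf output:} $\bar p$, $\bar q$, and $\bar\lambda_{i\alpha}:=|\N(i)|^{-1}\sum_{\alpha'\in\N(i)}\bar\mu_{i\alpha'}-\bar\mu_{i\alpha}$
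\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\subsubsection{Duality gap and residuals}

All our upper bounds come from one inequality, in which the residuals appear exponentially.

\begin{proposition}[Gap inequality]\label{prop:master}
In Algorithm~\ref{alg:ssdd}, all penalties are positive and $\bar\lambda\in\Lambda$. With $\sigma_e:=\kappa T\,\|\M_e\bar q_\alpha-\bar p_i\|_1$,
\begin{equation}\label{eq:master}
g(\bar\lambda)-F(\bar q)\ \le\ \frac{\eta}{\kappa T}\sum_{e\in\E}\Big(1-\frac12\exp(\sigma_e)\Big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:master}.
\end{proof}

\subsubsection{Convergence rate}

\begin{proposition}[Dual and primal rates]\label{prop:rate}
For every feasible instance of \eqref{eq:primal}, every $\eta>0$, and every $T\ge1$, the output of Algorithm~\ref{alg:ssdd} has the following properties.
\begin{enumerate}
\item $0\le g(\bar\lambda)-\OPT\le C/T$, where
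\begin{equation}\label{eq:C}
C=\frac1\kappa\sum_{e\in\E}\Big[\eta+\|\lambda_e^*\|_\infty\ln\Big(1+\frac{\|\lambda_e^*\|_\infty}\eta\Big)\Big].
\end{equation}
\item With $W:=g(0)-\OPT$,
\[
F(\bar q)\ge g(\bar\lambda)-\frac{\eta|\E|}{2\kappa T}\ge\OPT-\frac{\eta|\E|}{2\kappa T},\qquad
\max_{e}\|\M_e\bar q_\alpha-\bar p_i\|_1\le\frac{\ln(2|\E|+2\kappa TW/\eta)}{\kappa T}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\bar\lambda\in\Lambda$, we have $g(\bar\lambda)\ge\OPT$. Put $a_e:=\|\lambda^*_e\|_\infty$. Adding \eqref{eq:sensitivity} to \eqref{eq:master} gives
\[
\kappa T\,(g(\bar\lambda)-\OPT)\le\sum_e\Big(\eta+a_e\sigma_e-\frac\eta2\exp(\sigma_e)\Big).
\]
For $a>0$, the maximum of $a\sigma-\frac\eta2\exp(\sigma)$ over $\sigma\in\mathbb R$ is $a\ln(2a/\eta)-a\le a\ln(1+a/\eta)$. For $a=0$ the expression is negative. This proves item 1.

The first bound of item 2 is \eqref{eq:master} with $\exp(\sigma_e)\ge1$. For the second, $F(\bar q)\le g(0)$ shows that the left side of \eqref{eq:master} is at least $-W$. Therefore $\sum_e\exp(\sigma_e)\le2|\E|+2\kappa TW/\eta$.
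\end{proof}

Since $\ln(1+x)\le x$, we have $C\le C_0/\kappa=O(C_0\log d)$ for the same $\eta$. To see the gain, let $A:=\sum_e\|\lambda_e^*\|_\infty>0$ and $\eta=A/(\tau|\E|)$ with $\tau\ge1$. Then
\[
C\le\kappa^{-1}A\,\big(1+\ln(1+\tau|\E|)\big).
\]
Always $A\le\sqrt{|\E|}\,\|\lambda^*\|_2$, and the ratio is $\Omega(\sqrt{|\E|})$ when a few edges carry a constant share of $A$. Moreover, choosing $\eta$ too small by a factor $\tau$ costs only a term $\ln\tau$, whereas it inflates \eqref{eq:C0} by a factor of order $\tau$.

Item 2 addresses the second limitation in Section~\ref{sec:weak}. The quantity $W$ is at most the sum, over the factors, of the ranges of their finite scores, and it enters only through a logarithm.

\subsubsection{Approximate solutions of the local subproblems}\label{sec:inexact}

Suppose that the workers return arbitrary points $q^t_\alpha\in\mathcal Q_\alpha$, with prices still given by \eqref{eq:price}. The Frank--Wolfe gap of $q_\alpha^t$ in \eqref{eq:worker} is
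\begin{equation}\label{eq:xi}
\xi_\alpha^t:=\max_{y_\alpha}\Big(\theta_\alpha(y_\alpha)-\sum_i\mu_{i\alpha}^t(y_i)\Big)-\Big(\theta_\alpha^\top q_\alpha^t-\sum_i(\mu_{i\alpha}^t)^\top\M_{i\alpha}q_\alpha^t\Big)\ \ge0 .
\end{equation}
It can be evaluated with one local MAP computation, and it vanishes at an exact solution by first-order optimality. Appendix~\ref{app:master} proves \eqref{eq:master} in this generality, with $\frac1T\sum_{t,\alpha}\xi_\alpha^t$ added to the right side. Local errors are therefore averaged, and need not be summable.

\section{Feasible Solutions and Relative Error}\label{sec:relative}

In this section all log-potentials are finite and non-negative. Any model without hard constraints can be brought to this form by subtracting from each $\theta_\alpha$ its minimum. After that shift, $\OPT$ is at most the sum of the ranges of the factors.

Repairing the marginals of a factor one variable at a time would multiply the residual by the arity. We avoid this by scaling all factors down once and restoring the missing mass with product distributions, in the spirit of the rounding of \citet{Altschuler2017}.

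\begin{proposition}[Rounding]\label{prop:round}
Let $\theta\ge0$ and $\rho:=\max_e\|\M_e\bar q_\alpha-\bar p_i\|_1$. From $\bar q$ one can construct a feasible point $(\hat p,\hat q)$ of \eqref{eq:primal} with $F(\bar q)\le(1+\omega\rho/2)F(\hat q)$.
\end{proposition}
\begin{proof}
Let $x_e:=\M_e\bar q_\alpha$ and $m_i(y):=\max_{\alpha\in\N(i)}x_{i\alpha}(y)$. The positive part of each $x_e-\bar p_i$ has mass at most $\rho/2$. Bounding either each label or each factor separately, we get
\[
\|m_i\|_1\le1+\sum_y\max_\alpha\big(x_{i\alpha}(y)-\bar p_i(y)\big)_+\le1+\min\{d_i,|\N(i)|\}\,\rho/2 .
\]
Hence $Z:=\max_i\|m_i\|_1$ lies in $[1,1+\omega\rho/2]$. If $Z=1$, then $x_{i\alpha}=m_i$ on every edge and $\bar q$ is already feasible. Otherwise choose any $\hat p_i\in\Delta_i$ with $\hat p_i\ge m_i/Z$. Each $r_{i\alpha}:=(\hat p_i-x_{i\alpha}/Z)/(1-1/Z)$ is a distribution. Set
\[
\hat q_\alpha:=\frac1Z\,\bar q_\alpha+\Big(1-\frac1Z\Big)\bigotimes_{i\in\N(\alpha)}r_{i\alpha}.
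\]
Its marginals are the $\hat p_i$, and $F(\hat q)\ge F(\bar q)/Z$ because $\theta\ge0$.
\end{proof}

\begin{proposition}[Relative error]\label{prop:relative}
Let $\theta\ge0$ have largest entry $\theta_{\max}>0$. Run Algorithm~\ref{alg:ssdd} with $\eta=\theta_{\max}/|\E|$ and round as above. The resulting primal and dual solutions are feasible, and
\[
g(\bar\lambda)-F(\hat q)\le\frac{4\,\omega\ln(2|\E|)}{\kappa T}\,\OPT .
\]
In particular, $O(\omega\log d\,\log(2|\E|)/\epsilon)$ iterations give a gap of at most $\epsilon\,\OPT$.
\end{proposition}
\begin{proof}
We have $\theta_{\max}\le\OPT\le|\E|\theta_{\max}$ and $\omega\le|\E|$. Proposition~\ref{prop:round} and $F(\hat q)\le\OPT\le g(\bar\lambda)$ give
\begin{equation}\label{eq:loss}
F(\bar q)-g(\bar\lambda)\le F(\bar q)-F(\hat q)\le\omega\rho\,\OPT/2 .
\end{equation}
Let $\sigma:=\kappa T\rho=\max_e\sigma_e$. Inserting \eqref{eq:loss} in \eqref{eq:master} yields
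\[
\exp(\sigma)\le2|\E|+\sigma\omega\,\OPT/\eta\le|\E|^3(2+\sigma)\le2|\E|^3\exp(\sigma/2),
\]
so $\sigma\le6\ln(2|\E|)$. By item 2 of Proposition~\ref{prop:rate} and \eqref{eq:loss},
\[
g(\bar\lambda)-F(\hat q)\le\frac{\theta_{\max}+\omega\sigma\,\OPT}{2\kappa T}\le\frac{\frac12+3\omega\ln(2|\E|)}{\kappa T}\,\OPT .
\]
Finally, $\frac12\le\omega\ln(2|\E|)$.
\end{proof}

The only parameter needed is $\theta_{\max}$, which costs one local MAP computation per factor. On the first example of Section~\ref{sec:weak}, SSDD reaches any fixed gap in $O(\log k)$ iterations, while \ADT{} needs $\Omega(\sqrt k)$ to get below $1/2$.

\section{A Lower Bound for Decomposition Methods}\label{sec:lower}

We now show that no choice of subproblems can improve the product $\omega/\epsilon$. In a \emph{protocol}, the graph is public and $\theta_\alpha$ is known only to worker $\alpha$. In each round, the controller broadcasts an arbitrary message, and then all workers reply simultaneously with $B$ bits each. After the last round the controller outputs a number. Randomness and local computation are unrestricted.

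\begin{proposition}[Lower bound]\label{prop:lower}
Let $\omega\ge2$ and $c\ge1$ be integers, and let $0<\epsilon\le1/4$. There is an integer $k$, with $\omega<k\le(\omega/\epsilon)^{O(1)}$, for which the following holds. Consider the graph with $k$ variables of $\omega$ labels each, and $\omega$ factors, each linked to all variables. Suppose that a protocol with $B\le k^c$ outputs a number in $[\OPT,(1+\epsilon)\OPT]$ with probability at least $2/3$, for all log-potentials with values in $\{0,1\}$. Then it uses at least $\omega/(20c\epsilon)$ rounds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On these instances, the model with $c=4$ contains the subgradient method, \ADT{}, and SSDD. Indeed, their subproblems depend on $q_\alpha$ only through its marginals and its score. By Carath\'eodory's theorem, some solution is supported on at most $k\omega+1$ configurations. The worker can send these configurations and their scores in $(k\omega+1)^2\le k^4$ bits, and the controller can recover an exact solution from them. Two further rounds suffice to find $\theta_{\max}$ and to evaluate $g(\bar\lambda)$. Propositions~\ref{prop:relative} and~\ref{prop:lower} therefore match up to a factor $O(\log\omega\,\log(\omega/\epsilon))$.

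\section{Recent Related Work}\label{sec:related}

Ergodic $O(1/T)$ bounds for ADMM and related primal-dual methods \citep{He2012,Chambolle2011} depend on Euclidean radii, as \eqref{eq:C0} does. Bregman ADMM \citep{Wang2014} changes the primal geometry, but still measures the multipliers in the Euclidean norm. For LP-MAP, smoothing methods \citep{Jojic2010,Meshi2012,Lee2020} give dual and primal guarantees with polynomial dependence on the size of the model. Per-constraint penalties have also been used to speed up ADMM; see \citet{PerConstraint2026} for quadratic programs.

Faster rates in $\epsilon$ are available at the price of other parameters. \citet{Kolmogorov2021} reach error $O(1/n^2)$ with $O(n\log n)$ calls to local MAP oracles, with constants that depend on the geometry of the instance. The cutting plane method of \citet{Dong2022} makes a number of sequential oracle calls that is logarithmic in $1/\epsilon$ and nearly linear in the total dimension. For a fixed instance and small enough $\epsilon$, these bounds are better than ours. Proposition~\ref{prop:lower} shows that such rates cannot hold with only polylogarithmic dependence on the size of the graph.

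The closest upper bounds come from area convexity \citep{Sherman2017,Jambulapati2023,Boob2019}. Weighting a box-constrained variable by a simplex variable, as in \eqref{eq:direction} and \eqref{eq:worker}, is Sherman's idea. \citet{Diakonikolas2026} recently solved packing and covering programs to relative error $\epsilon$ with $\mathrm{polylog}/\epsilon$ matrix-vector products, and proved a nearly matching bound in that oracle model. These iteration counts grow at least with the logarithm of the size of the constraint matrix. For \eqref{eq:primal}, which has one column per factor configuration, that logarithm is linear in the arity.

From online learning we take the wealth update \citep{CesaBianchi2007,Orabona2016}, the separation of scale from direction \citep{Cutkosky2018}, and the cancellation of movement terms between players \citep{Rakhlin2013}.

The closest lower bounds we know are those of \citet{Grigoriadis1996}. They determined, up to logarithms, the number of coordination steps that price-directive methods need for resource sharing at a fixed accuracy. Proposition~\ref{prop:lower} applies to all protocols with messages of polynomial length and gives the joint dependence on $\omega$ and $\epsilon$. Its proof uses round elimination \citep{Miltersen1998}, hiding one correlated instance among independent decoys as in \citet{Alon2015} and \citet{Assadi2017}.

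\section{Conclusions}\label{sec:conclusions}

Giving each edge a self-scaling penalty replaces the Euclidean constant in the rate of \ADT{} by a sum of per-edge maximum norms, up to logarithms. It also yields primal guarantees that do not depend on the dual solution. For non-negative log-potentials and unrestricted arity, the number of rounds needed for relative error $\epsilon$ is $\omega/\epsilon$, up to logarithmic factors.

Several questions remain. We do not know whether the factor $\log d\,\log|\E|$ is necessary. The lower bound uses factors of large polynomial arity, and the optimal rate for intermediate arity is not determined here. Finally, $\kappa$ was chosen to keep the proof short, and a practical method would need a much larger value.

\appendix

\section{Proof of the Gap Inequality}\label{app:master}

We first record some local estimates. We then bound the final penalties from below (Lemma~\ref{lem:growth}) and from above (Lemma~\ref{lem:budget}). None of the three lemmas uses optimality of $q_\alpha^t$.

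\begin{lemma}[Local estimates]\label{lem:local}
Fix a variable $i$ and write $\psi=\psi_i$. Let $p,p'\in\Delta_i$, $v:=p'-p$, and $w:=p+(2/d_i)\mathbf 1$. Define
\[
Q(a):=\sum_y\min\Big\{\frac{a(y)^2}{w(y)},\,|a(y)|\Big\},\qquad D:=\psi(p')-\psi(p)-\nabla\psi(p)^\top v .
\]
\begin{enumerate}
\item[(a)] $\|v\|_1^2\le4Q(v)$.
\item[(b)] If $\|c\|_\infty\le1$, then $|c^\top v|\le\frac14\sum_yw(y)c(y)^2+Q(v)$.
\item[(c)] $|\psi(p')-\psi(p)|\le4\ell$ and $|\nabla\psi(p)^\top v|\le3\ell$.
\item[(d)] $Q(v)\le\frac83D$ and $(\nabla\psi(p)^\top v)^2\le18\,\ell D$. In particular, $\psi$ is strictly convex.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The terms of $Q(v)$ equal $v(y)^2/\max\{w(y),|v(y)|\}$. The denominators are at most $w(y)+p'(y)$, and these sum to $4$. Apply the Cauchy--Schwarz inequality.

(b) In a coordinate with $|v|\le w$, use $|cv|\le wc^2/4+v^2/w$. In any other coordinate, use $|cv|\le|v|$.

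(c) The function $H_i$ is non-negative and convex. Its maximum is attained at a vertex and equals $(1+2/d_i)\ln(1+d_i/2)\le2\ell$. Hence $A:=1+H_i(p)/\ell\in[1,3]$, and $\psi$ takes values in $[\ell/2,9\ell/2]$. Let $\gamma(y):=\ln(1+d_ip(y)/2)\in[0,\ell]$ and $L:=\gamma^\top v\in[-\ell,\ell]$. As $v$ sums to zero, $\nabla\psi(p)^\top v=AL$.

(d) We have $H_i(p')-H_i(p)=L+K$, where
\[
K:=\sum_yw(y)\,f\big(v(y)/w(y)\big),\qquad f(x):=(1+x)\ln(1+x)-x .
\]
The standard inequality $f(x)\ge x^2/(2+2x/3)$, valid for $x\ge-1$, gives $f(x)\ge\frac38\min\{x^2,|x|\}$. So $K\ge\frac38Q(v)$. Expanding the square in $\psi$,
\[
D=AK+\frac{(L+K)^2}{2\ell}=\frac{L^2}{2\ell}+K\Big(A+\frac L\ell\Big)+\frac{K^2}{2\ell}.
\]
The first form gives $D\ge K$. The second gives $D\ge L^2/(2\ell)$, since $A+L/\ell\ge0$. Thus $(AL)^2\le18\ell D$.
\end{proof}

\begin{lemma}[Growth of the penalties]\label{lem:growth}
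For every edge $e$ and every $t$, we have $\eta_e^{t+1}\ge\eta_e^t/2>0$. Moreover,
\[
\eta_e^{T+1}\ge\tfrac34\,\eta\,\exp\big(\kappa\|s_e^{T+1}\|_1\big).
\]
\end{lemma}
\begin{proof}
We drop the indices $e$ and $i$. Let $v^t:=p^{t+1}-p^t$. Let $Q_t$ and $D_t$ be the quantities of Lemma~\ref{lem:local} for $(p,p')=(p^t,p^{t+1})$, and put $E_t:=Q_t(\delta^t)$ and $V_t:=Q_t(v^t)$. Part (a) of that lemma also applies to $\delta^t$, because $p^t+\delta^t\in\Delta_i$. Define
\[
m_t:=(u^t+6c^t)^\top(\delta^t-v^t),\qquad n_t:=\big(b^{t-1}-50\nabla\psi(p^t)\big)^\top v^t,\qquad\tau_t:=\eta^{t-1}/\eta^t .
\]
Then \eqref{eq:penalty} reads $\eta^{t+1}=\eta^t(1+\kappa r_t)$, with $r_t:=m_t+\tau_tn_t$. We set $r_0:=0$.

\emph{Step 1: stability.} The entries of $u^t$ and $c^t$ lie in $[-1,1]$, and those of $b^t$ lie in $[-1,\sqrt2]$. Both $v^t$ and $\delta^t-v^t$ are differences of distributions. Hence $|m_t|\le14$ and, by Lemma~\ref{lem:local}(c), $|n_t|\le3+150\ell$. If $0<\tau_t\le2$, then $\kappa|r_t|\le320\ell\kappa\le1/2$, and so $0<\tau_{t+1}\le2$. Since $\tau_1=1$, the first claim follows by induction.

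We also have $|\tau_t-1|=\tau_t\kappa|r_{t-1}|\le2\kappa|r_{t-1}|$, so $r_t\ge m_t+n_t-\kappa(r_{t-1}^2+n_t^2)$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and then $r_t^2\le2m_t^2+8n_t^2$, we obtain
\begin{equation}\label{eq:log}
\frac1\kappa\ln\frac{\eta^{T+1}}\eta\ \ge\ \sum_{t=1}^T\big[m_t+n_t-\kappa(2r_t^2+n_t^2)\big]\ \ge\ \sum_{t=1}^T\big[m_t+n_t-\kappa(4m_t^2+17n_t^2)\big].
\end{equation}

\emph{Step 2: the quadratic terms.} By Lemma~\ref{lem:local}(a) and (d),
\begin{align*}
m_t^2&\le98\big(\|\delta^t\|_1^2+\|v^t\|_1^2\big)\le392(E_t+V_t),\\
n_t^2&\le4\|v^t\|_1^2+5000\big(\nabla\psi(p^t)^\top v^t\big)^2\le16V_t+90000\,\ell D_t .
\end{align*}
With $V_t\le\frac83D_t$, this gives
\begin{equation}\label{eq:second}
\kappa(4m_t^2+17n_t^2)\le\kappa\big(1568E_t+1.6\cdot10^6\,\ell D_t\big)\le E_t+16D_t .
\end{equation}

\emph{Step 3: a potential for the residuals.} Consider the planar vectors $X^t_y:=(s^t(y),w^t(y))$, with Euclidean norm $\|\cdot\|$. Their directions are $\nu^t_y:=(u^t(y),z^t(y))$, and $X_y^{t+1}-X_y^t=(\delta^t(y),v^t(y))$. Let $\phi_t:=\sum_y\|X_y^t\|$, so that $\phi_1=3$ and $\phi_{T+1}\ge\|s^{T+1}\|_1$. Define $\beta_0:=0$ and
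\begin{equation}\label{eq:beta}
\beta_t:=\phi_{t+1}-\phi_t-(u^t)^\top\delta^t-(z^t)^\top v^t=\frac12\sum_y\|X_y^{t+1}\|\,\|\nu_y^{t+1}-\nu_y^t\|^2 .
\end{equation}
The equality holds because both sides equal $\sum_y(\|X_y^{t+1}\|-(\nu_y^t)^\top X_y^{t+1})$.

For a vector $X\ne0$ with direction $\nu$, and any vector $G$,
\[
\|X+G\|-\|X\|-\nu^\top G\le\min\Big\{\frac{\|G\|^2}{2\|X\|},\,2\|G\|\Big\}.
\]
Now $\|X_y^t\|\ge w^t(y)$, and the function $x\mapsto\min\{x/w^t(y),\sqrt x\}$ is subadditive on $[0,\infty)$. Applying this to $\|G\|^2=\delta^t(y)^2+v^t(y)^2$ and summing over $y$ gives
\begin{equation}\label{eq:betabound}
\beta_t\le2(E_t+V_t).
\end{equation}

\emph{Step 4: the linear terms.} Since $u^t=b^t-z^t$ and $(c^t)^\top\delta^t=E_t$,
\[
m_t+n_t=\big[(u^t)^\top\delta^t+(z^t)^\top v^t\big]+6E_t-6(c^t)^\top v^t+(b^{t-1}-b^t)^\top v^t-50\nabla\psi(p^t)^\top v^t .
\]
The bracket equals $\phi_{t+1}-\phi_t-\beta_t$. The last term equals $50(\psi(p^t)-\psi(p^{t+1})+D_t)$.

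We bound the two cross terms with Lemma~\ref{lem:local}(b). First, $\sum_yw^t(y)c^t(y)^2\le E_t$, so
\[
6|(c^t)^\top v^t|\le\tfrac32E_t+6V_t .
\]
Second, \eqref{eq:beta} gives $\sum_yw^t(y)(b^t(y)-b^{t-1}(y))^2\le4\beta_{t-1}$. This holds also for $t=1$, because $b^1=b^0=\mathbf 1$. Taking $c=(b^{t-1}-b^t)/3$ in the lemma,
\[
|(b^{t-1}-b^t)^\top v^t|\le\tfrac13\beta_{t-1}+3V_t .
\]
Summing over $t$, and using \eqref{eq:betabound} and Lemma~\ref{lem:local}(c) and (d), we find
\begin{align*}
\sum_{t=1}^T(m_t+n_t)&\ge\phi_{T+1}-3-200\ell+\sum_{t=1}^T\Big[\Big(\frac92-\frac83\Big)E_t-\Big(9+\frac83\Big)V_t+50D_t\Big]\\
&\ge\|s^{T+1}\|_1-203\ell+\sum_{t=1}^T(E_t+18D_t).
\end{align*}
Together with \eqref{eq:log} and \eqref{eq:second}, this shows $\ln(\eta^{T+1}/\eta)\ge\kappa\|s^{T+1}\|_1-203\ell\kappa$. It remains to note that $\exp(-203\ell\kappa)\ge3/4$.
\end{proof}

\begin{lemma}[Budget of a variable]\label{lem:budget}
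For every variable $i$, with $\alpha$ ranging over $\N(i)$,
\[
\max_y\pi_i^{T+1}(y)-\sum_{t=1}^T\sum_\alpha(\mu_{i\alpha}^t)^\top\M_{i\alpha}q_\alpha^t\ \le\ \frac1\kappa\sum_\alpha\Big(\eta-\frac23\,\eta_{i\alpha}^{T+1}\Big).
\]
\end{lemma}
\begin{proof}
We drop the index $i$ and write $x_\alpha^t:=\M_{i\alpha}q_\alpha^t$. For $t\ge2$, the optimality condition of $p^t$ in \eqref{eq:gather} gives
\[
\Big(\pi^t+\sum_\alpha\eta_\alpha^{t-1}\big(b_\alpha^{t-1}-50\nabla\psi(p^t)\big)\Big)^\top(p^{t+1}-p^t)\le0 .
\]
This holds for $t=1$ as well, since the first vector is then a multiple of $\mathbf 1$. Summing \eqref{eq:penalty} over $\alpha$, we get
\begin{align*}
\frac1\kappa\sum_\alpha(\eta_\alpha^{t+1}-\eta_\alpha^t)&\le\sum_\alpha(\mu_\alpha^t)^\top x_\alpha^t-(\pi^{t+1}-\pi^t)^\top p^{t+1}-(\pi^t)^\top(p^{t+1}-p^t)\\
&=\sum_\alpha(\mu_\alpha^t)^\top x_\alpha^t-(\pi^{t+1})^\top p^{t+1}+(\pi^t)^\top p^t .
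\end{align*}
As $\pi^1=0$, summing over $t$ gives
\begin{equation}\label{eq:telescope}
(\pi^{T+1})^\top p^{T+1}-\sum_{t,\alpha}(\mu_\alpha^t)^\top x_\alpha^t\le\frac1\kappa\sum_\alpha(\eta-\eta_\alpha^{T+1}).
\end{equation}
Next compare $p^{T+1}$ with the vertices of $\Delta_i$ in \eqref{eq:gather}. By Lemma~\ref{lem:local}(c), the range of the entries of $b_\alpha^T$, and $\eta_\alpha^T\le2\eta_\alpha^{T+1}$,
\[
\max_y\pi^{T+1}(y)-(\pi^{T+1})^\top p^{T+1}\le(3+200\ell)\sum_\alpha\eta_\alpha^T\le\frac1{3\kappa}\sum_\alpha\eta_\alpha^{T+1}.
\]
Adding this to \eqref{eq:telescope} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Positivity is part of Lemma~\ref{lem:growth}. We have $\bar\lambda_{i\alpha}=\pi_i^{T+1}/(T|\N(i)|)-\bar\mu_{i\alpha}$, and these vectors sum to zero over $\alpha\in\N(i)$. The maximum of a sum is at most the sum of the maxima, so \eqref{eq:xi} gives
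\begin{align*}
T\,g(\bar\lambda)&\le\sum_{t,\alpha}\max_{y_\alpha}\Big(\theta_\alpha(y_\alpha)-\sum_i\mu_{i\alpha}^t(y_i)\Big)+\sum_i\max_y\pi_i^{T+1}(y)\\
&=T\,F(\bar q)+\sum_{t,\alpha}\xi_\alpha^t+\sum_i\Big(\max_y\pi_i^{T+1}(y)-\sum_t\sum_{\alpha\in\N(i)}(\mu_{i\alpha}^t)^\top\M_{i\alpha}q_\alpha^t\Big).
\end{align*}
By Lemmas~\ref{lem:budget} and~\ref{lem:growth}, the sum over $i$ is at most $\frac\eta\kappa\sum_e\big(1-\frac12\exp(\kappa\|s_e^{T+1}\|_1)\big)$. Finally, $s_e^{T+1}=T(\M_e\bar q_\alpha-\bar p_i)$, and $\xi_\alpha^t=0$ for exact solutions.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Each worker will choose a path in a large private tree. One hidden path per worker lets all of them score together, and leaving that path overuses a hidden set of variables. We show that the value of the relaxation reveals a bit stored at the end of the hidden paths, and that a protocol can follow them for only $O(c)$ steps per round.

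\subsection{The Hard Distribution}

Set
\[
N:=\Big\lceil\frac\omega{4\epsilon}\Big\rceil-1\ge1,\qquad K:=100\,\omega N^6,\qquad n:=(\omega(K-1)+1)\,\omega K,\qquad k:=Nn .
\]
Then $K\le k\le N\omega^2K^2\le K^4$. The variables form $N$ \emph{layers} of size $n$. We identify the $\omega$ labels with the $\omega$ workers.

A \emph{menu} in a layer is a sequence of $K$ disjoint \emph{blocks} of $\omega K$ variables, each containing a marked \emph{cell} of $K$ variables. It offers $K$ options. Option $a$ \emph{claims} the marked cell of block $a$ and the whole of the other $K-1$ blocks. Every option thus claims exactly $n/\omega$ variables.

The input of a worker is a complete $K$-ary tree of depth $N$. Each node at depth $j-1$ carries a menu in layer $j$, whose options index its children. Each leaf carries a bit, and claims the union of the sets claimed along its path. We set $\theta_\alpha(y)=1$ if the tree of $\alpha$ has a leaf with bit $1$ whose claimed variables all have label $\alpha$ in $y$. Otherwise $\theta_\alpha(y)=0$.

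A \emph{planted tuple} of $\omega$ menus in layer $j$ is drawn as follows.
\begin{enumerate}
\item Partition the layer uniformly at random into an ordered list of $\omega(K-1)+1$ blocks. Call the first block the \emph{kernel} $A_j$.
\item Split $A_j$ at random into $\omega$ cells, one per worker.
\item Mark a random cell in every other block, and deal these blocks in order, $K-1$ to each worker.
\item Each worker $\alpha$ inserts $A_j$, with its own cell marked, at an independent uniform position $a_{\alpha j}\in\{1,\dots,K\}$.
\end{enumerate}
The options $a_{\alpha j}$ of the $\omega$ workers partition the layer. Given $a_{\alpha j}$, the menu of $\alpha$ is uniformly distributed, because its law is invariant under permutations of the layer.

The distribution $\mathcal D_N$ uses independent planted tuples in the $N$ layers. The \emph{planted path} of $\alpha$ is $(a_{\alpha1},\dots,a_{\alpha N})$. Its nodes carry the planted menus of $\alpha$, and its leaf carries a uniform bit $Z$ shared by all workers. All other menus and bits are independent and uniform. We will use the following consequence:
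\begin{quote}
$(*)$ The tree of any one worker consists of independent uniform menus and bits, and is independent of that worker's planted path.
\end{quote}
For $0\le N'\le N$, define $\mathcal D_{N'}$ in the same way with $N'$ layers, keeping $K$ and $n$ fixed.

\subsection{The Value of the Relaxation}

\begin{lemma}\label{lem:value}
Under $\mathcal D_N$, if $Z=1$ then $\OPT=\omega$. Outside an event of probability at most $1/50$, if $Z=0$ then $(1+\epsilon)\OPT<\omega$.
\end{lemma}
\begin{proof}
Clearly $\OPT\le\omega$. The planted leaves claim disjoint sets. So if $Z=1$, a single labeling gives score $1$ to all factors.

Condition on the planted tuples. An option at a node off the planted path, in layer $j$, claims a uniformly random subset of density $1/\omega$. The number of variables of $A_j$ that it claims is hypergeometric with $\omega K$ draws. By the inequality of \citet{Hoeffding1963}, a hypergeometric proportion with $m$ draws falls below its mean by $x$ with probability at most $\exp(-2mx^2)$. So the option claims less than a fraction $\frac1\omega-\frac1{4N}$ of $A_j$ with probability at most
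\[
\exp\Big(-\frac{\omega K}{8N^2}\Big)\le\exp(-2N\sqrt K)\le K^{-2N},
\]
where we used $\omega\ge2$ and $\sqrt K\ge10N^3$. There are at most $2\omega K^N$ options in all. Except with probability $2\omega/K\le1/50$, no off-path option falls short in this way. Assume this, and let $Z=0$.

Take a leaf of $\alpha$ with bit $1$. It is not the planted leaf, so its path first departs from the planted path in some layer $j^*$. It claims a fraction $1/\omega$ of $A_j$ for $j<j^*$, all of $A_{j^*}$, and at least a fraction $\frac1\omega-\frac1{4N}$ of $A_j$ for $j>j^*$. These fractions sum to at least $\frac{N-1}\omega+1-\frac14\ge\frac N\omega+\frac14$. Hence every labeling $y$ satisfies
\[
\Big(\frac N\omega+\frac14\Big)\theta_\alpha(y)\le\sum_{j=1}^N\frac{|\{i\in A_j:y_i=\alpha\}|}{|A_j|}.
\]
For a feasible $(p,q)$, take expectations under $q_\alpha$ and sum over $\alpha$. Since $\sum_\alpha p_i(\alpha)=1$, we obtain $(\frac N\omega+\frac14)F(q)\le N$. Thus $\OPT\le\omega/(1+\frac\omega{4N})$, and $\frac\omega{4N}>\epsilon$ by the choice of $N$.
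\end{proof}

\subsection{Round Elimination}

Let $S(N',T)$ be the largest probability with which a $T$-round protocol guesses $Z$, when the workers are given trees drawn from $\mathcal D_{N'}$. By averaging, it is attained by a deterministic protocol. The controller has no input, so $S(N',0)=1/2$.

\begin{lemma}\label{lem:elim}
For $1\le R\le N'$ and $T\ge1$,
\[
S(N',T)\le S(N'-R,T-1)+\sqrt{\omega B/K^R}.
\]
\end{lemma}
\begin{proof}
Fix a deterministic protocol, and let $\Pi=(\Pi_\alpha)_\alpha$ be its first-round replies. For worker $\alpha$, we use the following notation:
\begin{itemize}
\item $U_\alpha$ is the collection of its menus at depths less than $R$;
\item $G_{\alpha,1},\dots,G_{\alpha,K^R}$ are its subtrees rooted at depth $R$;
\item $J_\alpha$ is the index of the subtree on its planted path;
\item $X_\alpha:=G_{\alpha,J_\alpha}$, and $O_\alpha$ is the list of the other subtrees.
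\end{itemize}
Put $P:=(U_\alpha,J_\alpha)_\alpha$ and $X:=(X_\alpha)_\alpha$. By construction, $(X,Z)$ has law $\mathcal D_{N'-R}$, and $P$, $(X,Z)$, $O_1,\dots,O_\omega$ are mutually independent. Each $\Pi_\alpha$ is a function of $(P,X_\alpha,O_\alpha)$.

\emph{The first round reveals little about $X$.} Given $(P,X)$, the replies are independent, and the law of $\Pi_\alpha$ depends only on $(P,X_\alpha)$. Subadditivity of entropy then bounds the mutual information:
\[
I(X;P,\Pi)=I(X;\Pi\mid P)\le\sum_\alpha I(X_\alpha;\Pi_\alpha\mid P).
\]
By $(*)$, the subtrees $G_{\alpha,j}$ of one worker are independent of each other and jointly independent of $P$. Also by $(*)$, $J_\alpha$ is uniform and independent of $U_\alpha$. Since $\Pi_\alpha$ is a function of $U_\alpha$ and these subtrees,
\[
I(X_\alpha;\Pi_\alpha\mid P)=\frac1{K^R}\sum_{j}I(G_{\alpha,j};\Pi_\alpha\mid U_\alpha)\le\frac1{K^R}\,I\big((G_{\alpha,j})_j;\Pi_\alpha\mid U_\alpha\big)\le\frac B{K^R}.
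\]
By Pinsker's inequality, the joint law of $X$ and $(P,\Pi)$ is within total variation distance $\sqrt{\omega B/K^R}$ of the product of their laws.

\emph{The first round can be removed.} Given an input $X$ from $\mathcal D_{N'-R}$, the parties use shared randomness to draw $(P,\Pi)$ from its law, independently of $X$. Worker $\alpha$ privately draws $O_\alpha$ from its conditional law given $(P,X_\alpha,\Pi_\alpha)$, or arbitrarily if this triple has probability zero. The parties then run rounds $2,\dots,T$ as if $\Pi$ had been sent.

In the original experiment, conditioning on $(P,X,Z,\Pi)$ imposes a separate condition on each of the independent variables $O_\alpha$. They therefore remain independent, with exactly the conditional laws just used. In both experiments, $Z$ is independent of $(P,\Pi)$ given $X$. So the two experiments differ only through the law of $(X,P,\Pi)$, and their success probabilities differ by at most $\sqrt{\omega B/K^R}$.
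\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a $T$-round protocol as in the statement, and guess $Z=1$ exactly when its output is at least $\omega$. By Lemma~\ref{lem:value}, $S(N,T)\ge\frac23-\frac1{50}>\frac35$.

Let $R:=4c+1$. Since $B\le k^c\le K^{4c}$, we have $\sqrt{\omega B/K^R}\le\sqrt{\omega/K}\le1/(10N)$. If $RT\le N$, then $T$ applications of Lemma~\ref{lem:elim} give $S(N,T)\le\frac12+\frac1{10}$, a contradiction. Therefore $RT\ge N+1\ge\omega/(4\epsilon)$. As $R\le5c$, we conclude that $T\ge\omega/(20c\epsilon)$.
\end{proof}

\end{document}
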